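# Strong Mixing of the Pascal Automorphism for Almost Every Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair samplers in the tradition of von Neumann, Hoeffding–Simons, Elias and Bernard–Letac take their randomness from the rank of an observed word among words with the same letter counts. Adding one to the rank defines a transformation of binary sequences, the Pascal automorphism, which preserves the law of a coin whatever its bias. We prove that it is strongly mixing for every bias outside a set of Hausdorff dimension zero. The proof rests on a rigidity property of real multiples of binomial coefficients, derived from the Bernard–Letac sampler with modulus five. Rigidity gives weak mixing for every bias. Outside the exceptional set it also gives a sharpened large sieve inequality for the blocks of the system, from which strong mixing follows. Our exceptional set contains the fair coin.

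## 1. Introduction and Background

Toss a coin of unknown bias $n$ times. Given the numbers of heads and tails, all orderings are equally likely, so the rank of the observed word among these orderings is uniform. The basic question of this paper is how much independence can be produced by doing arithmetic on this rank.

Von Neumann [17] used the rank of a word of length two to simulate a fair coin. Hoeffding and Simons [10] and Elias [5] used longer words. Bernard and Letac [2] stopped the walk of counts on the set $H_m$ where the number of orderings is divisible by $m$, and obtained a fair $m$-way choice. Gravel [8] recently showed that this choice can be read off as a rank modulo $m$, and computed it quickly for prime $m$.

One can also add an integer $N$ to the rank of a long prefix. The result is a new sequence $T^N\omega$ with exactly the law of the original sequence $\omega$. It is computed without knowing the bias and without further randomness. The map $T$ is the *Pascal automorphism*, or Pascal adic transformation. It is strongly mixing precisely when, for each $k$, the first $k$ letters of $T^N\omega$ become independent of the first $k$ letters of $\omega$ as $N\to\infty$.

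### Main results

Let $P_p$ be the law of independent letters equal to $0$ with probability $p\in(0,1)$ and to $1$ with probability $q=1-p$. The principal result is the following.

**Theorem 1.** *There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero such that, for every $p\notin\mathcal E$ and all measurable sets $A,B$,*
$$\lim_{N\to\infty}P_p(A\cap T^{-N}B)=P_p(A)P_p(B).$$

The set $\mathcal E$ is defined in Section 3, and the theorem is proved in Section 5. The set contains every $p$ for which $\log p/\log q$ is rational, in particular $p=1/2$. The argument gives no rate of convergence and exhibits no particular number outside $\mathcal E$.

The proof uses a weaker property, which holds without exceptions.

**Theorem 2.** *For every $p\in(0,1)$, the Pascal automorphism is weakly mixing under $P_p$.*

This is proved in Section 3.

The proof of Theorem 1 studies the word that a function spells along all orderings of given counts. A frequency $\theta$ carries much of the energy of this word only if the products of $\theta$ with many binomial coefficients are close to integers. Sections 2 and 3 provide the tools to show that two nearby frequencies cannot both have this property. Section 4 deduces that every well separated set of frequencies carries little energy. Section 5 converts this into decay of correlations.

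### Related work

The transformation appears in the work of Hajian, Ito and Kakutani [9], who proved its ergodicity, and was later introduced as an adic map by Vershik. Petersen and Schmidt [18] observed that an eigenvalue $e^{2\pi i\theta}$ forces the multiples of $\theta$ by the binomial coefficients to tend to $0$ modulo $1$ along almost every path. Adams and Petersen [1] studied these multiples. Méla and Petersen [15] proved topological weak mixing of an associated subshift and listed measurable weak mixing as open. Janvresse and de la Rue [11] proved the loosely Bernoulli property.

Vershik [19] announced the statement of Theorem 2 with a sketch of proof. We know of no complete published proof, so we give one, by a different method. We know of no published result on strong mixing for any bias.

Several ideas below are borrowed. The effect of exchanging two letters is the Kink Lemma of [15]. Proposition 3.3 adapts the argument of Erdős [6] and Kahane [12], which Bufetov and Solomyak [4] brought into spectral theory. Exponential sums over primes were used to find prime factors of binomial coefficients by Granville and Ramaré [7]. The tiling in Section 5 is a version of Kakutani's interval splitting [13].

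### Notation and background

Let $S_t=(a,b)$ count the zeros and ones among $\omega_1,\dots,\omega_t$. The *level* of $x=(a,b)$ is $|x|=a+b$. Put $c(x)=\binom{a+b}{a}$, with $c=0$ outside $\mathbb N^2$, and $\boldsymbol\pi^x=p^aq^b$. Write $e(y)=e^{2\pi iy}$, and let $\|y\|$ be the distance from $y$ to $\mathbb Z$.

Order the $c(v)$ words with counts $v$ by their last differing letter, with $0<1$. The rank of a word is then
$$r=\sum_{t:\ \omega_t=1}c\bigl(S_t-(1,0)\bigr).$$
The map $T$ replaces a prefix that is not last in this order by its successor. It preserves $P_p$ and is invertible outside a null set.

*Pair $i$* is $(\omega_{2i+1},\omega_{2i+2})$, for $i\ge0$. It is *mixed* if its letters differ. By Pascal's rule,
$$\text{changing pair } i \text{ from } 10 \text{ to } 01 \text{ increases the rank by } c(S_{2i}).\tag{1}$$

The letters $C$ and $\alpha$ denote large and small positive constants, which may depend on $p$ and may change from line to line. Let $\mathcal C$ be the cone where $\min(a,b)\ge\frac12\min(p,q)|x|$. Within $\mathcal C$, each step of a path multiplies $c$ by a factor in $[1+\alpha,C]$, and $c(x)\ge e^{\alpha|x|}$. Everywhere, $c(x)\le2^{|x|}$.

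A vertex $v=(a,b)$ of even level $n$ is *typical* if $|a/n-p|\le n^{-1/3}$. Let $P_v$ and $E_v$ refer to a uniformly random word with counts $v$. For typical $v$ of large level, Hoeffding's inequality for sampling without replacement gives
$$P_v(S_t\notin\mathcal C)\le 2e^{-\alpha t}.\tag{2}$$

Besides Blackwell's renewal theorem, we use four known results.

* **Total ergodicity** [15, §2.2]. Every nonzero power of $T$ is ergodic under $P_p$.
* **The large sieve** [16]. If $\Theta\subset\mathbb R/\mathbb Z$ is $d$-separated, then $\sum_{\theta\in\Theta}\bigl|\sum_{i=0}^{k-1}b_ie(i\theta)\bigr|^2\le(k+d^{-1})\sum|b_i|^2$.
* **The uniform Wiener–Wintner theorem** [3]. If $T$ is weakly mixing and $f$ is bounded with mean zero, then almost surely $\sup_\theta\bigl|\sum_{i=0}^{k-1}f(T^i\omega)e(i\theta)\bigr|=o(k)$.
* **Exponential sums over primes** [14, Proposition 1.13]. For $4\le y\le\exp((\log P)^{1.45})$, the sum of $e(y/\ell)$ over primes $\ell\in[P,2P]$ equals $\int_P^{2P}e(y/t)\,dt/\log t+O(P/\log^2P)$.

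By Weyl's criterion, the last result shows that the fractional parts $\{y/\ell\}$ have mean $\frac12+o(1)$ over these primes, uniformly for $P^2\le y\le\exp((\log P)^{1.44})$.

## 2. Binomial Multiples Close to Integers

Throughout this section $\theta$ is real, $n$ is large and $L=\lceil\log^3n\rceil$. All estimates are uniform in $\theta$. Let $M(x)$ be an integer nearest to $\theta c(x)$. Call $x$ *good* if $\|\theta c(y)\|\le1/10$ whenever $|y-x|_\infty\le L$, and *bad* otherwise.

The first lemma shows that near a good vertex the integers $M$ are exactly proportional to the binomial coefficients.

**Lemma 2.1.** *If $x$ is good and both its coordinates lie in $[n^{1/2},n]$, then $M/c$ is constant on the box $|y-x|_\infty\le L/3$.*

*Proof.* Let $Q_s$ be the box of radius $s$ about $x$. Define operators on arrays by
$$Xw(a,b)=w(a-1,b),\qquad Yw(a,b)=w(a,b-1),$$
$$g=1-XY,\qquad Vw(a,b)=a\,w(a,b-1)-b\,w(a-1,b).$$
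Call $w$ a *solution* if $w=Xw+Yw$ wherever these are defined. The array $\varepsilon=\theta c-M$ is bounded by $1/10$ on $Q_L$, and $(1-X-Y)\varepsilon$ takes integer values. Hence $\varepsilon$ and $M$ are solutions on $Q_L$.

Direct computation shows that $Vc=0$, that $V$ maps solutions to solutions, and that
$$g^{i+1}V=Vg^{i+1}-(i+1)(X-Y)XYg^i.\tag{3}$$
On solutions we have
$$g=1-X+X^2=1-Y+Y^2=X^2+XY+Y^2,\qquad (X-Y)^2=4g-3,$$
and also
$$5XYg=1-X^5-Y^5.$$
The last identity describes the Bernard–Letac sampler with modulus five (Example 1 of [8]). That sampler stops at time five unless all letters agree, and each outcome then has probability $pq(1-pq)$. For any solution $w$ the identity gives
$$\sup_{Q_{s-5}}|gw|\le\tfrac35\sup_{Q_s}|w|.\tag{4}$$

*Step 1: the array $u=VM$ is polynomial on cosets.* Since $u=-V\varepsilon$, it is an integer solution bounded by $n$. Put $j=\lceil2\log n\rceil$. By (4), $|g^ju|<1$ on $Q_{0.9L}$, so $g^ju=0$ there.

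Let $\mathcal V_j$ be the space of real solutions on $\mathbb Z^2$ annihilated by $g^j$. Each row of such a solution satisfies the recurrence $(1-X+X^2)^jw=0$. One row determines all others, because $Y=1-X$ is invertible on sequences satisfying this recurrence. Thus $\dim\mathcal V_j=2j$, and $u$ agrees on $Q_{L/2}$ with an element $\tilde u\in\mathcal V_j$.

On solutions, $g$ divides both $X^6-1$ and $Y^6-1$. Every element of $\mathcal V_j$ is therefore a polynomial in $(a,b)$ of degree less than $j$ on each coset of $(6\mathbb Z)^2$.

*Step 2: the constant terms of $\tilde u$ vanish.* Fix a coset, with polynomial $F$. By Newton's interpolation formula, $6^jj!\,F$ has integer coefficients, and its constant term is at most $\exp(C\log^2n)$ in absolute value.

For each prime $\ell$ with $3<\ell\le L/12$, the coset contains a point of $Q_{L/2}$ with both coordinates divisible by $\ell$. At this point $\ell$ divides $u=VM$, so $\ell$ divides the constant term. The product of these primes exceeds $e^{\alpha L}$. Hence the constant term is zero.

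*Step 3: $\tilde u=Vw$ for some $w\in\mathcal V_{j-1}$.* Let $0\ne w\in\mathcal V_{j-1}$, and let $i$ be maximal with $g^iw\ne0$. By (3),
$$g^{i+1}Vw=-(i+1)(X-Y)XYg^iw.\tag{5}$$
This is a nonzero element of $\mathcal V_1$, since $(X-Y)^2=-3$ on $\mathcal V_1$. Thus $V$ embeds $\mathcal V_{j-1}$ in $\mathcal V_j$.

All constant terms of an array $Vw$ vanish. The subspace of $\mathcal V_j$ with vanishing constant terms meets $\mathcal V_1$ only in $0$, so its dimension is at most $2j-2$. It therefore equals $V\mathcal V_{j-1}$, and it contains $\tilde u$.

*Step 4: $w=0$.* We have $V(M-w)=0$ on $Q_{L/2}$. So $(M-w)/c$ is constant along each level, and Pascal's rule shows that $M-w=\rho c$ on $Q_{L/3}$ for a single constant $\rho$. Thus $w=(\theta-\rho)c-\varepsilon$ there.

Apply $g^j$ at the upper corner $y$ of $Q_{L/4}$. Since $g=X^2+XY+Y^2$ on solutions,
$$|\theta-\rho|\,c\bigl(y-(j,j)\bigr)\le|\theta-\rho|\,g^jc(y)=|g^j\varepsilon(y)|\le1/10.$$
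As $c$ increases in each coordinate, $|w|\le1/5$ on $Q_{L/5}$. If $w\ne0$, then (5) is a nonzero array of period $6$ in each coordinate, with integer values near $x$. By (4), these values are at most $\frac25(i+1)(\frac35)^i<1$ in absolute value. This is a contradiction. ∎

Consider a segment $(x_t)$ of a monotone lattice path, with $|x_t|=t$ and all coordinates in $[n^{1/2},n]$. A *stretch* is a maximal interval of times at which $x_t$ is good. By Lemma 2.1, the rational number $\rho=M(x_t)/c(x_t)$ is constant on a stretch. We call it the *label* of the stretch. At all times of the stretch,
$$\rho c(x_t)\in\mathbb Z,\qquad|\theta-\rho|\,c(x_t)\le1/10.\tag{6}$$
In particular the stretch lies in the Bernard–Letac set $H_m$, where $m$ is the denominator of $\rho$.

The next proposition shows that a change of label requires many bad vertices.

**Proposition 2.2.** *If the segment has at most $L^8$ bad vertices, then all its stretches of length at least $\exp((\log n)^{0.72})$ have the same label.*

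*Proof.* List the stretches of length at least $\lambda$ in order, and let $A(\lambda)$ count the changes of label in this list. We claim that
$$A(\lambda/L^{11})\ge2A(\lambda)\qquad\text{for }(\log n)^{0.7}\le\log\lambda\le(\log n)^{0.72}.$$
The claim can be iterated at least $\alpha(\log n)^{0.72}/\log\log n$ times, while always $A\le L^8$. So it implies the proposition.

Suppose it fails. Then there are consecutive members of the list for $\lambda$, with labels $\rho\ne\rho'$, between which the list for $\lambda/L^{11}$ changes label only once. Let $t$ be the last time of the listed stretch before this change, and $t'$ the first time of the one after it.

At most $\lambda/L^2$ times lie outside the stretches of length at least $\lambda/L^{11}$. Apart from these times, all of $(t-\lambda,t]$ has label $\rho$ and all of $(t,t+\lambda]$ has label $\rho'$. Also $t'-t\le\lambda/L^2+1$. By (6),
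$$D=(\rho-\rho')\,c(x_t)\,(t+1)(t+2)\cdots t'$$
is a nonzero integer with $|D|\le(2n)^{t'-t}=e^{o(\lambda)}$.

Write $x_t=(a,b)$ and consider primes $\ell\in[\lambda/4,\lambda/2]$. The number $\{a/\ell\}+\{b/\ell\}-\{t/\ell\}$ is the carry in the last digit when $a$ and $b$ are added in base $\ell$. By the estimate for sums over primes, it equals $1$ for a proportion $\frac12+o(1)$ of them. Fix a prime with a carry. The residues of $a$ and $b$ then both exceed the residue of $t$.

Each step of the path multiplies $c$ by the new level and divides it by the new value of the changed coordinate. Going backward from $t$, we reach a time $s$ with $\ell\mid s+1$ before any coordinate factor divisible by $\ell$ occurs. Going forward, some coordinate becomes divisible by $\ell$, at a time $s'$, before the level does. Both times are within $\ell$ of $t$. Both $c(x_s)$ and $c(x_{s'})$ have smaller $\ell$-adic valuation than $c(x_t)$.

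A given time serves as $s$ or $s'$ for only $O(\log n)$ primes. So for at least $\alpha\lambda/\log\lambda$ primes, $s$ has label $\rho$ and $s'$ has label $\rho'$. For these primes, (6) shows that $\rho c(x_t)$ and $\rho'c(x_t)$ have positive valuation, so $\ell\mid D$. Hence $|D|\ge e^{\alpha\lambda}$, a contradiction. ∎

Call pair $i$ a *hit* if it is mixed and $\|\theta c(S_{2i})\|\ge1/20$. The last lemma of this section shows that a random path with many bad vertices has many hits.

**Lemma 2.3.** *Uniformly for $p$ in a compact subset of $(0,1)$, the following event has $P_p$-probability at most $e^{-\alpha L^2}$: the first $n$ letters contain at most $L$ hits, and $S_t$ is bad for more than $L^8$ times $t\in[L^4,n-3L]$.*

*Proof.* Let $U_t$ indicate that $S_t$ is bad. Let $W_t$ indicate a hit at some pair $i$ with $|2i-t|\le2L+2$. By Pascal's rule, every bad vertex is within distance $L+1$ of a vertex $y$ of even level with $\|\theta c(y)\|\ge1/20$.

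Condition on the first $t-L^4$ letters. Except with probability $2e^{-2L^2}$, the next $L^4$ letters have counts within $L^3$ of their mean. For $z$ within $2L^3$ of this mean, a unit change in $z$ multiplies the transition probability $c(z)\boldsymbol\pi^z$ by $1+O(1/L)$. So reaching a bad vertex in this range and reaching its associated $y$ have comparable probabilities.

Each $y$ is associated with $O(L)$ vertices of level $t$, and a path visits $O(L)$ such $y$. After a visit, the next pair is mixed with probability $2pq$. The conditional expectations therefore satisfy
$$E\,U_t\le CL^2E\,W_t+2e^{-2L^2}.$$
Put $\nu=\alpha/L^2$ with $\alpha$ small. Since $e^{\nu U_t-W_t}\le1+2\nu U_t-W_t/2$, its conditional expectation is at most $1+e^{-L^2}$.

Along a residue class of $t$ modulo $2L^4$, successive conditioning gives $E\exp(\nu\sum U_t-\sum W_t)\le2$. On the event in the statement, some class has $\sum U_t\ge L^4/2$ and $\sum W_t\le L$. Markov's inequality and a union bound finish the proof. ∎

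## 3. Weak Mixing and the Exceptional Set

Let $f$ depend on the first $k_0$ letters, where $k_0$ is even, and let $|f|\le1$. For $|v|\ge k_0$, the *block* $B_v(i)$, $0\le i<c(v)$, lists the values of $f$ on the words with counts $v$, in order of rank. Put
$$z_v(\theta)=\frac1{c(v)}\sum_iB_v(i)e(i\theta)=E_v\bigl[f\,e(\theta r)\bigr].$$
The *cut at scale $\Lambda$* of a path is its last vertex of even level with $c\le\Lambda$.

The following lemma connects $z_v$ with the previous section.

**Lemma 3.1.** *Let $v$ have even level. On a path to $v$, let $w$ be either $S_{k_0}$ or the cut at a fixed scale $\Lambda\ge2^{k_0}$. Put*
$$\kappa(\theta)=\exp\Bigl(-\sum\|\theta c(S_{2i})\|^2\Bigr),$$
*where the sum is over mixed pairs with $|w|\le2i<|v|$. Then $|z_v(\theta)|\le E_v\bigl[\kappa(\theta)|z_w(\theta)|\bigr]$.*

*Proof.* Condition on $w$ and on the later vertices of even level. The prefix leading to $w$ is uniform, and the later mixed pairs are independently $01$ or $10$ with equal probabilities. By (1), the conditional expectation of $fe(\theta r)$ has modulus $|z_w(\theta)|\prod|\cos(\pi\theta c(S_{2i}))|$. Finally, $|\cos\pi y|\le e^{-\|y\|^2}$. ∎

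*Proof of Theorem 2.* Let $\varphi\circ T=e(\theta)\varphi$ with $|\varphi|=1$. Choose $f$ as above with $|E_p[f\varphi]|\ge1/2$. Let $n$ be large and even. Given $S_n$ and the letters after time $n$, the function $\varphi$ is a constant multiple of $e(\theta r)$. Lemma 3.1 with $w=S_{k_0}$ therefore gives $E_p\,\kappa(\theta)\ge1/2$. So with probability at least $1/4$, the first $n$ letters contain at most $k_0+400\log4$ hits.

By Lemma 2.3 and the law of large numbers, some path stays in $\mathcal C$ during $[n/\log n,\,n-3L]$ and has at most $L^8$ bad vertices there. By Proposition 2.2, its long stretches share one label $\rho_n$. One of these stretches begins before time $2n/\log n$, and one ends after time $n/2$. By (6), the denominator of $\rho_n$ is at most $4^{n/\log n}$, and $|\theta-\rho_n|\le e^{-\alpha n}$.

It follows that $\rho_n=\rho_{n+2}$ for all large even $n$. Hence $\theta$ is rational, and total ergodicity gives $e(\theta)=1$. ∎

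Section 2 concerns long segments of a path. Over short segments, ratios of binomial coefficients are close to monomials in $p$ and $q$, and here we need a condition on $p$. Put
$$D_R(y)=\sum_{i<R,\ \text{pair }i\text{ mixed}}\bigl\|y\,\boldsymbol\pi^{-S_{2i}}\bigr\|^2.$$

**Definition 3.2.** A number $p$ lies outside $\mathcal E$ if $\log p/\log q$ is irrational and, for every integer $H\ge2$, there are $C_H,\alpha_H>0$ such that
$$\sup_{1/H\le y\le H}E_p\,e^{-D_R(y)}\le C_He^{-\alpha_HR}\qquad\text{for all }R.\tag{7}$$

**Proposition 3.3.** *The set $\mathcal E$ has Hausdorff dimension zero.*

*Proof.* The irrationality condition excludes countably many $p$. Fix $H$, a compact interval $U\subset(0,1)\setminus\{\frac12\}$ and $s>0$. Let $\beta=\min_U\max(p,q)^{-2}>1$, and choose $i_0$ with $\beta^{i_0}\ge2H$.

In a word of length $2R$, mark each index $i\ge i_0$ for which pairs $i$ and $i+1$ are both mixed. The marks cut $[0,R]$ into gaps. Call the word *tame* if the gaps longer than $G$ have total length at most $\eta R$.

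Given $\eta\in(0,\frac14)$, a large $G$ makes the word tame except with probability $Ce^{-\alpha R}$. Indeed, there are $e^{o_G(1)R}$ possible systems of long gaps. Each system of total length above $\eta R$ has probability at most $C(1-4p^2q^2)^{\eta R/4}$.

Fix a tame word. Call $p\in U$ *exceptional for the word* if $D_R(y)\le\delta^2\eta R/G$ for some $y\in[1/H,H]$, where $\delta=\delta(G)$ is small. At each mark $i$, record the integers $k,k'$ nearest to $y\boldsymbol\pi^{-S_{2i}}$ and $y\boldsymbol\pi^{-S_{2i+2}}$, and let $\epsilon$ be the larger rounding error. Then
$$k'/k=1/(pq)+O(\epsilon/k),$$
which determines $p\in U$ to within $O(\epsilon/k)$.

Given one record, the next record, after a gap of length $d$, therefore has at most $C^d$ possible values. It has only one if $d\le G$ and the errors at both marks are at most $\delta$. For exceptional $p$, at most $2\eta R/G$ marks have error above $\delta$. So the number of possible sequences of records is at most
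$$O\Bigl(C^{5\eta R}\sum_{k\le2\eta R/G}\binom Rk\Bigr),$$
where $C$ depends only on $U$. This is $O(e^{sR})$ when $\eta$ is small. The last mark exceeds $R/2$ for large $R$. Hence the exceptional $p$ for the word are covered by $O(e^{sR})$ intervals of length $\beta^{-R/2}$.

Let $U_R$ be the set of $p$ for which, with $P_p$-probability at least $e^{-sR}$, the word is tame and $p$ is exceptional for it. Divide $U$ into finitely many intervals, on each of which $P_p\le e^{sR}P_{p_0}$ on words of length $2R$, for some fixed $p_0$. Let $F$ be a $\beta^{-R/2}$-separated subset of $U_R$ in one such interval. Summing $P_{p_0}$-probabilities over $p\in F$ gives $|F|e^{-2sR}=O(e^{sR})$.

Thus $\limsup U_R$ has Hausdorff dimension at most $6s/\log\beta$. Every other $p\in U$ satisfies (7). Since $s$ was arbitrary, the proposition follows. ∎

## 4. A Large Sieve Inequality for the Blocks

From now on $p\notin\mathcal E$. Let $v$ be typical, of large level $n$, and put $J=\lfloor\log_2c(v)\rfloor$. For $1\le j<J$, let $w_j$ be the cut at scale $2^{J-j}$, let $\kappa_j$ be the corresponding factor in Lemma 3.1, and put
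$$m_j=\min(j,J-j).$$
The factor $\kappa_j$ decreases as $j$ increases.

Call a path *regular*, for the given $j$, if it lies in $\mathcal C$ at all times from $(J-j)/2$ on. By (2), this fails with probability at most $Ce^{-\alpha(J-j)}$. On a regular path,
$$c(w_j)\ge\alpha2^{J-j},\qquad J-j-2\le|w_j|\le C(J-j),\qquad\alpha j-C\le n-|w_j|\le Cj.\tag{8}$$
In particular, $w_j$ takes at most $Cm_j^2$ values on regular paths.

The first proposition will be applied to the difference of two frequencies.

**Proposition 4.1.** *For every $A>0$ there is $C_A$ such that $E_v\,\kappa_j(\Delta)\le C_Am_j^{-A}$ whenever $1\le2^{J-j}|\Delta|\le2$.*

*Proof.* We may assume that $m_j$ is large and consider only regular paths.

*Case 1: $j\le\exp((\log n)^{0.8})$.* Here $m_j=j$. Put $R=\lfloor\min(\alpha j,(\log n)^{0.9})\rfloor$ with $\alpha$ small, so that $R\ge\alpha(\log j)^{9/8}$. Fix one of the $Cj^2$ possible values $w$ of $w_j$.

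Within distance $Cj$ of $v$, the proportion of zeros is $p+O(n^{-1/3})$. So the $P_v$-law of the $2R$ letters following time $|w|$ is at most twice their $P_p$-law. Also,
$$c(w+z)/c(w)=\boldsymbol\pi^{-z}+O(n^{-1/4})\qquad\text{for }z\in\mathbb N^2,\ |z|\le2R.$$
Now apply (7) with $y=|\Delta|c(w)\in[\alpha,2]$. The regular paths contribute at most $Cj^2e^{-\alpha R}$, as required.

*Case 2: $j>\exp((\log n)^{0.8})$.* Put $n_1=\min(n,\lceil C(J-j)\rceil)$ with $C$ large. We use Section 2 with $n_1$ in place of $n$ and $\Delta$ in place of $\theta$. Let $t_0=|w_j|$ and $d=\lceil\exp((\log n_1)^{0.75})\rceil$. By (8), the interval $[t_0-2d,t_0+2d]$ lies in $[L^4,n_1-3L]$, and the path lies in $\mathcal C$ during it.

On $[t_0-2d,t_0-d]$ we have $|\Delta|c(S_t)<1/2$, so every label there is zero. On $[t_0+d,t_0+2d]$ we have $|\Delta|c(S_t)>1$, so no label there is zero. If there were at most $L^8$ bad vertices, both intervals would meet stretches long enough for Proposition 2.2. Hence there are more than $L^8$ bad vertices.

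Write $v=(a,b)$. By Stirling's formula, the $P_v$-law of the first $n_1$ letters has bounded density with respect to $P_{a/n}$ if $n_1\le n/2$. Otherwise its density is at most $C\sqrt n\le Cn_1$. By Lemma 2.3, a regular path therefore has more than $L$ hits, except with probability $Cn_1e^{-\alpha L^2}$.

A hit requires $c(S_{2i})\ge2^{J-j}/40$, so at most $C$ hits precede $t_0$. The other hits give $\kappa_j(\Delta)\le Ce^{-L/400}$. This suffices, since $L\ge\log^3m_j$. ∎

For $d>0$, define
$$\mathcal L(v,d)=\sup\Bigl\{\sum_{\theta\in\Theta}|z_v(\theta)|^2:\ \Theta\subset\mathbb R/\mathbb Z\text{ is }d\text{-separated}\Bigr\}.$$
The ordinary large sieve gives $\mathcal L(v,d)\le1+1/(d\,c(v))$. The main estimate of this section replaces the term $1$ by a small quantity.

**Theorem 4.2.** *Let $p\notin\mathcal E$. There are $C$ and $h_0$ such that, for every integer $h\ge h_0$ and every typical $v$ of sufficiently large level,*
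$$\mathcal L(v,2^{h-J})\le\frac Ch+2^hh^4\sup_\theta|z_v(\theta)|^2.$$

*Proof.* Let $\mathcal D_j$ be the partition of the circle into half-open dyadic arcs of length $2^{j-J}$. The large sieve gives
$$\sum_{I\in\mathcal D_j}\sup_I|z_{w_j}|^2\le2\Bigl(1+\frac{2^{J-j}}{c(w_j)}\Bigr).\tag{9}$$
This is bounded on regular paths. On every path, $2^{J-j}/c(w_j)\le(|w_j|+2)^2$, and $|w_j|>C(J-j)$ forces $w_j\notin\mathcal C$. So by (2), irregular paths contribute at most $Ce^{-\alpha(J-j)}$ to the expectation of (9).

Let $\Theta$ be $2^{h-J}$-separated. For $h\le j\le J-h$, put
$$\Theta_j=\{\theta\in\Theta:\ E_v\,\kappa_i(\theta)\ge m_i^{-3}\text{ for all }h\le i\le j\}.$$
We use the elementary inequality
$$\sum_ix_i\le1+\sum_{i<i'}x_ix_{i'}\qquad(0\le x_i\le1).\tag{10}$$

*Step 1: few frequencies survive in each arc.* Write $m=m_j$. We prove by induction on $j$ that each $I\in\mathcal D_{j+1}$ contains at most $m^4$ points of $\Theta_j$. We also prove that these points split into at most $m^{1/2}$ families, such that distinct members of one family satisfy
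$$E_v[\kappa_j(\theta)\kappa_j(\theta')]\le m^{-100}.\tag{11}$$

Let $k=\lceil m^{1/10}\rceil$. Each arc of $\mathcal D_k$ contains at most $k^4$ points of $\Theta_j$. This follows from the separation of $\Theta$ if $k\le h$, and from the induction hypothesis at $k-1$ otherwise. So $\Theta_j\cap I$ splits into at most $2k^4\le m^{1/2}$ families that are $2^{k-J}$-separated.

The distance $\Delta$ between two members of a family satisfies $1\le2^{J-i}\Delta\le2$ for some $i\in[k,j]$, and then $m_i\ge k$. Since $\|y\|^2+\|y'\|^2\ge\frac12\|y-y'\|^2$,
$$\kappa_j(\theta)\kappa_j(\theta')\le\kappa_i(\Delta)^{1/2}.$$
Proposition 4.1 now gives (11), provided $h_0$ is large.

For any $s$ members of a family, (10) and (11) give $sm^{-3}\le1+s^2m^{-100}$. This fails for $s=3m^3$, so each family has fewer than $3m^3$ members. The total is at most $3m^{7/2}\le m^4$.

*Step 2: the frequencies lost at each stage carry little energy.* Let $h\le j<J-h$ and $\theta\in\Theta_j\setminus\Theta_{j+1}$. By Lemma 3.1 and the Cauchy–Schwarz inequality,
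$$|z_v(\theta)|^2\le m_{j+1}^{-3}\,E_v\bigl[\kappa_j(\theta)\,|z_{w_{j+1}}(\theta)|^2\bigr].$$
By Step 1 and (10), for each $I\in\mathcal D_{j+1}$,
$$\sum_{\theta\in\Theta_j\cap I}\kappa_j(\theta)\le m^{1/2}+Y_I,\qquad\text{where }0\le Y_I\le m^8\text{ and }E_vY_I\le m^{-92}.$$
Sum over $I$ using (9) at index $j+1$. For the terms $Y_I$ on regular paths, treat separately each of the $Cm^2$ possible values of $w_{j+1}$. We obtain
$$\sum_{\theta\in\Theta_j\setminus\Theta_{j+1}}|z_v(\theta)|^2\le Cm^{-3}\bigl(m^{1/2}+m^{-90}+m^8e^{-\alpha m}\bigr)\le Cm_j^{-5/2}.$$
These bounds sum to at most $C/h$.

In the same way, $\Theta\setminus\Theta_h$ contributes at most $Ch^{-3}$, because each arc of $\mathcal D_h$ contains at most one point of $\Theta$. Finally, Step 1 shows that $\Theta_{J-h}$ has at most $2^hh^4$ points. ∎

## 5. Strong Mixing

Let $f$ now be real, with $E_pf=0$. Extend blocks by zero, and define their correlations by
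$$G_{w,w'}(s)=\sum_iB_w(i)B_{w'}(i+s).$$
We first show that two blocks can correlate only at shifts lying in a small proportion of short windows. We then show that the shifts produced by $T^N$ are spread over these windows.

### Correlation of two blocks

**Lemma 5.1.** *Let $0<\delta<1$, $\Lambda\ge1/\delta$ and $c(w),c(w')\le2\Lambda$. Put*
$$\phi(k)=\Lambda^{-1}\max\{|G_{w,w'}(s)|:\ |s-k\delta\Lambda|\le\delta\Lambda\}.$$
*Then, with an absolute constant $C$,*
$$\delta\sum_{|k|\le3/\delta}\phi(k)\le C\delta^{1/2}+C\,\mathcal L(w,\delta^{-1/2}/\Lambda)^{1/2}.$$

*Proof.* Write $Z=c(w)z_w$, $Z'=c(w')z_{w'}$ and $d=\delta^{-1/2}/\Lambda$. Partition the circle into arcs $I$ with lengths in $[d,2d]$. Then $G_{w,w'}=\sum_IG_I$, where
$$G_I(s)=\int_I\overline{Z(\theta)}Z'(\theta)e(-s\theta)\,d\theta.$$
If $s$ and $s'$ lie in the same window, then $e((s-s')\theta)$ varies by $O(\delta^{1/2})$ on each arc. Since $\int|ZZ'|\le2\Lambda$,
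$$|G_{w,w'}(s)|\le\sum_I|G_I(s')|+C\delta^{1/2}\Lambda.$$
Averaging over $s'$ in the window and summing over $k$ gives
$$\delta\sum_k\phi(k)\le C\delta^{1/2}+C\Lambda^{-2}\sum_I\sum_{|s'|\le4\Lambda}|G_I(s')|.$$
By Parseval's identity and two applications of the Cauchy–Schwarz inequality, the double sum is at most
$$C\Lambda^{1/2}\sum_I\Bigl(\int_I|ZZ'|^2\Bigr)^{1/2}\le C\Lambda\Bigl(\sum_I\sup_I|Z|^2\Bigr)^{1/2}\le C\Lambda^2\mathcal L(w,d)^{1/2}.\qquad∎$$

### The limiting tiling

For a word $u$, write $\boldsymbol\pi^u$ for its $P_p$-probability. Let $\varepsilon>0$ be small. Read a long word from the right, two letters at a time, and stop at the first suffix $u$ with $\boldsymbol\pi^u\le\varepsilon$. Let $\mathcal W$ be the finite set of suffixes obtained in this way, and let $\mathcal W_z$ consist of those with counts $z$.

For $u\in\mathcal W$ we have $\alpha\varepsilon\le\boldsymbol\pi^u\le\varepsilon$. Put
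$$\sigma(u)=\sum_{t:\ u_t=1}p\,\boldsymbol\pi^{u_{t+1}u_{t+2}\cdots}.$$
The intervals $[\sigma(u),\sigma(u)+\boldsymbol\pi^u)$ tile $[0,1)$. In particular $|\mathcal W|\le C/\varepsilon$.

For typical $v$ of large level, $B_v$ is a concatenation with one copy of $B_{v-z}$ for each $u\in\mathcal W_z$. By the formula for the rank, this copy starts at $(\sigma(u)+o(1))c(v)$ and has length $(\boldsymbol\pi^u+o(1))c(v)$. Here $\varepsilon$ is fixed and $|v|\to\infty$.

Define
$$\nu_{z,z'}(y)=\#\{(u,u')\in\mathcal W_z\times\mathcal W_{z'}:\ |y+\sigma(u)-\sigma(u')|\le\delta\varepsilon\},$$
$$\Psi(\tau)=\sum_{z,z'}\max_{|k|\le3/\delta}\nu_{z,z'}(\tau-k\delta\varepsilon).$$

**Lemma 5.2.** *Let $p\notin\mathcal E$. There is $C$ such that, for every $\delta\in(0,1)$ and all $\varepsilon\le\varepsilon_0(\delta)$, we have $\int_0^1\Psi(\tau)\,d\tau\le C\delta/\varepsilon$.*

*Proof.* Put $F_z(\xi)=\sum_{u\in\mathcal W_z}e(\xi\sigma(u))$. Exchanging the letters of a mixed pair $i$ preserves $\mathcal W_z$. By (1) and passage to the limit, it changes $\sigma(u)$ by $\pm\boldsymbol\pi^{z-S_{2i}}$, where $S_{2i}$ refers to the word $u$. Arguing as in Lemma 3.1, we get
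$$|F_z(\xi)|\le\boldsymbol\pi^{-z}E_p\exp\bigl(-D_{|z|/2}(|\xi|\boldsymbol\pi^z)\bigr).$$
Since $|z|\ge\alpha\log(1/\varepsilon)$, condition (7) gives
$$|F_z(\xi)|\le C_\delta\,\varepsilon^{-1+\alpha_\delta}\qquad\text{for }1/\varepsilon\le|\xi|\le1/(\delta\varepsilon).\tag{12}$$

Choose a Schwartz function $\Phi\ge\mathbf 1_{[-1,1]}$ with $\widehat\Phi$ supported in $[-1,1]$. Then
$$\nu_{z,z'}(y)\le\delta\varepsilon\int\widehat\Phi(\delta\varepsilon\xi)\,F_z(\xi)\overline{F_{z'}(\xi)}\,e(\xi y)\,d\xi.$$
Split the integral using the weights $\chi(\varepsilon\xi)$ and $1-\chi(\varepsilon\xi)$, where $\chi$ is smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

Integrating by parts, we bound the first part by
$$C\delta\sum_{u,u'}\Bigl(1+\varepsilon^{-2}\bigl(y+\sigma(u)-\sigma(u')\bigr)^2\Bigr)^{-1},$$
with $C$ independent of $\delta$. This bound changes by a bounded factor when $y$ moves by at most $3\varepsilon$. So the first parts contribute at most $C\delta\varepsilon|\mathcal W|^2\le C\delta/\varepsilon$ to $\int_0^1\Psi$.

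The points $\sigma(u)$ are $\alpha\varepsilon$-separated, so $\int_{|\xi|\le1/(\delta\varepsilon)}|F_{z'}|^2\le C_\delta\varepsilon^{-2}$. By (12) and Plancherel's theorem, the second part has $L^2(dy)$-norm at most $C_\delta\varepsilon^{-1+\alpha_\delta}$. There are only $O(\delta^{-1}\log^4(1/\varepsilon))$ triples $(z,z',k)$. Hence the second parts contribute $o(1/\varepsilon)$ as $\varepsilon\to0$. ∎

### Proof of Theorem 1

By Proposition 3.3, $\mathcal E$ has Hausdorff dimension zero. Let $p\notin\mathcal E$. By density and the spectral theorem, it suffices to prove $E_p[f\cdot f\circ T^N]\to0$ for the real mean-zero functions $f$ considered above.

Fix a large $K$ and a small $\eta>0$. Let $v$ be the cut at scale $KN$ of the infinite path $(S_t)$, and put $\tau=N/c(v)$. With probability tending to $1$ as $N\to\infty$, the vertex $v$ is typical and $1/K\le\tau\le C/K\le1$.

Given $v$ and the later letters, the prefix leading to $v$ is uniform. The map $T^N$ adds $N$ to its rank, unless the sum is $c(v)$ or more. Therefore
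$$\limsup_{N\to\infty}\bigl|E_p[f\cdot f\circ T^N]\bigr|\le\limsup_{N\to\infty}E_p\frac{|G_{v,v}(N)|}{c(v)}+\frac CK.\tag{13}$$

*The distribution of $\tau$.* Consider the sequence $\log c(S_{2i})$ from the first time it exceeds $\log N-Q$, where $Q$ is a large constant. As $N\to\infty$, the overshoot is at most $C$ with probability tending to $1$. The next $O(Q)$ increments approach independent variables with values $-2\log p$, $-\log(pq)$ and $-2\log q$. Their law is non-arithmetic, because $\log p/\log q$ is irrational.

Letting $Q\to\infty$, Blackwell's theorem gives
$$\limsup_{N\to\infty}P_p(\tau_1\le\tau\le\tau_2)\le C\log(\tau_2/\tau_1)\le CK(\tau_2-\tau_1)\tag{14}$$
for $1/K\le\tau_1<\tau_2\le1$.

*The sub-blocks.* The block $B_{S_n}$ lists the values $f(T^i\omega)$ over an interval of $c(S_n)$ integers containing $0$. By Theorem 2 and the uniform Wiener–Wintner theorem, applied to $T$ and to $T^{-1}$, we have $\sup_\theta|z_{S_n}(\theta)|\to0$ almost surely.

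For fixed $z$, a uniform path to a typical $v$ passes through $v-z$ with probability bounded below. Hence $\sup_\theta|z_{v-z}(\theta)|\to0$ in probability as $N\to\infty$.

Put $\Lambda=\varepsilon c(v)$. The blocks $B_{v-z}$ of the tiling have lengths in $[\alpha\Lambda,2\Lambda]$. Apply Theorem 4.2 to them with $h=\lfloor\frac12\log_2(1/\delta)-C\rfloor$. The vertices $v-z$ are typical with probability tending to $1$.

Lemma 5.1 now provides $\delta=\delta(\eta)$, independent of $\varepsilon$, with the following property. With probability tending to $1$,
$$\delta\sum_{|k|\le3/\delta}\phi_{z,z'}(k)\le\eta\qquad\text{for all }z,z',\tag{15}$$
where $\phi_{z,z'}$ is the function $\phi$ for the blocks $B_{v-z}$ and $B_{v-z'}$. Fix this $\delta$, and then fix $\varepsilon\le\varepsilon_0(\delta)$.

*Conclusion.* Decompose both copies of $B_v$ in $G_{v,v}(N)$. Each $(u,u')\in\mathcal W_z\times\mathcal W_{z'}$ contributes $G_{v-z,v-z'}(s)$, where
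$$s/c(v)=\tau+\sigma(u)-\sigma(u')+o(1).$$
This contribution vanishes unless $|s|\le2\Lambda$. In that case let $k$ be an integer nearest to $(\tau+\sigma(u)-\sigma(u'))/(\delta\varepsilon)$. Then $|k|\le3/\delta$, the contribution has modulus at most $\Lambda\phi_{z,z'}(k)$, and $(u,u')$ is counted by $\nu_{z,z'}(\tau-k\delta\varepsilon)$. By (15), with probability tending to $1$,
$$\frac{|G_{v,v}(N)|}{c(v)}\le\frac{\varepsilon\eta}{\delta}\,\Psi(\tau).$$

The left side never exceeds $1$, and $\Psi$ is a fixed step function. By (13), (14) and Lemma 5.2,
$$\limsup_{N\to\infty}\bigl|E_p[f\cdot f\circ T^N]\bigr|\le CK\eta+\frac CK.$$
Let $\eta\to0$ and then $K\to\infty$. ∎

## 6. Open Problems and Future Directions

**P1. Exceptional biases.** Does Theorem 1 hold for every $p$? Condition (7) is used only in Case 1 of Proposition 4.1 and in Lemma 5.2. The irrationality of $\log p/\log q$ is used only in (14). Even the case $p=1/3$ is not decided here.

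**P2. Rates.** For $p\notin\mathcal E$, do correlations of functions of finitely many letters decay like a power of $\log N$?

**P3. Joinings.** Does the Pascal automorphism have minimal self-joinings for $p\notin\mathcal E$? Lemma 5.1 applies to arbitrary shifts, but Lemma 5.2 would need a version valid for every joining.

## References

[1] T. M. Adams and K. E. Petersen, Binomial-coefficient multiples of irrationals, *Monatsh. Math.* 125 (1998).

[2] J. Bernard and G. Letac, Construction d'événements équiprobables et coefficients multinomiaux modulo $p^n$, *Illinois J. Math.* 17 (1973).

[3] J. Bourgain, Double recurrence and almost sure convergence, *J. Reine Angew. Math.* 404 (1990).

[4] A. I. Bufetov and B. Solomyak, On the modulus of continuity for spectral measures in substitution dynamics, *Adv. Math.* 260 (2014).

[5] P. Elias, The efficient construction of an unbiased random sequence, *Ann. Math. Statist.* 43 (1972).

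[6] P. Erdős, On the smoothness properties of a family of Bernoulli convolutions, *Amer. J. Math.* 62 (1940).

[7] A. Granville and O. Ramaré, Explicit bounds on exponential sums and the scarcity of squarefree binomial coefficients, *Mathematika* 43 (1996).

[8] C. Gravel, Algorithms, complexity, and entropy of the Bernard–Letac fair-sampling construction, arXiv:2608.20234 (2026).

[9] A. Hajian, Y. Ito and S. Kakutani, Invariant measures and orbits of dissipative transformations, *Adv. Math.* 9 (1972).

[10] W. Hoeffding and G. Simons, Unbiased coin tossing with a biased coin, *Ann. Math. Statist.* 41 (1970).

[11] É. Janvresse and T. de la Rue, The Pascal adic transformation is loosely Bernoulli, *Ann. Inst. H. Poincaré Probab. Statist.* 40 (2004).

[12] J.-P. Kahane, Sur la distribution de certaines séries aléatoires, *Bull. Soc. Math. France, Mém.* 25 (1971).

[13] S. Kakutani, A problem of equidistribution on the unit interval $[0,1]$, *Lecture Notes in Math.* 541 (1976).

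[14] K. Matomäki, M. Radziwiłł, X. Shao, T. Tao and J. Teräväinen, Singmaster's conjecture in the interior of Pascal's triangle, *Q. J. Math.* 73 (2022).

[15] X. Méla and K. Petersen, Dynamical properties of the Pascal adic transformation, *Ergodic Theory Dynam. Systems* 25 (2005); arXiv:math/0310317.

[16] H. L. Montgomery and R. C. Vaughan, The large sieve, *Mathematika* 20 (1973).

[17] J. von Neumann, Various techniques used in connection with random digits, *Nat. Bur. Standards Appl. Math. Ser.* 12 (1951).

[18] K. Petersen and K. Schmidt, Symmetric Gibbs measures, *Trans. Amer. Math. Soc.* 349 (1997).

[19] A. M. Vershik, The Pascal automorphism has a continuous spectrum, *Funct. Anal. Appl.* 45 (2011); arXiv:1103.4898.
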